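# Task Generalization Without Chain-of-Thought: Learning From $D^{T/2}$ Tasks Generalizes to $D^T$ Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Composing $T$ steps, each chosen from $D$ subtasks, gives a family of $D^T$ tasks. When demonstrations contain a full chain-of-thought (CoT), $\tilde O(D)$ training tasks are known to suffice for generalization to this family. How many does an efficient learner need when the intermediate steps are hidden? We show that the answer is the square root of the size of the family. For arbitrary unknown subtasks with bounded state, a single polynomial-time learner trained on $D^{(1/2+\delta)T}$ tasks solves a new task from $O(T\log D)$ final answers. It needs no task descriptions, no hypothesis class and no identifiability assumption, and it tolerates misspecified tasks and adversarial task order. If every $s$-th state is shown, the exponent of $D$ becomes $\max(1,s/2)$. Under the standard assumption that sparse noisy parity is hard, this exponent is optimal for every $s$ among efficient learners that tolerate a small constant amount of misspecification.

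## 1 Introduction

Language models often solve a new task from a few demonstrations, and composition is a natural explanation: the new task may rearrange steps that occurred in training. Abedsoltan et al. (2025) made this quantitative through *AutoRegressive Compositional* (ARC) classes, in which a task $\theta\in[D]^T$ selects one subtask for each of $T$ steps. They proved that $\tilde O(D)$ random training tasks suffice if every step is written out and every subtask is identifiable within a known finite class.

Their parity experiments show how much depends on the written steps. Transformers trained with CoT generalize to unseen parities, while those trained on final answers stay near chance. Their theory treats a family without CoT as a single step with $D^T$ unrelated choices, which suggests that about $D^T$ training tasks are then required. However, hiding the steps does not remove the structure. This leaves a basic question open:

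*How many training tasks does an efficient learner need when some or all of the chain-of-thought is missing?*

Without CoT, the learner holds an unlabeled collection of functions. It is not told which of them share a subtask, and they can be pairwise uncorrelated, as parities are. The subtasks need not be recoverable at all, since later steps can erase the work of earlier ones. Our learner does not try to recover them. It stores the part of each training task that it failed to predict, and it uses products of a few such residuals as features for later tasks.

Our main contributions are:

- We prove that, for every fixed $\delta>0$, about $D^{(1/2+\delta)T}$ training tasks suffice in polynomial time without CoT. This holds for every choice of bounded-state subtasks and every task distribution (Section 3.4).
- We determine the value of partial CoT. If every $s$-th state is shown, the exponent of $D$ is $\max(1,s/2)$, with a matching lower bound under the sparse noisy parity assumption (Section 4).
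- We extend the guarantee to all $D^T$ tasks. In any order of arrival, the learner needs to train on only about $D^{T/2}$ of them (Section 5).

| States shown | Bound from Abedsoltan et al., assuming identifiability | Exponent of $D$ proved here |
|---|---|---|
| all | $\tilde O(D)$ | $1$ |
| every second | $\tilde O(D^2)$ | $1$ |
| every $s$-th, $s\ge2$ | $\tilde O(D^s)$ | $s/2$ |
| final answer only | $\tilde O(D^T)$ | $T/2$ |

## 2 Related Works

### 2.1 Composition and Chain-of-Thought

The closest work is Abedsoltan et al. (2025), whose model and question we take up. Schug et al. (2024) prove identification results for modular hypernetworks, and Redhardt et al. (2025) study empirically how many tasks neural networks need for such families. Joshi et al. (2025), Hanneke et al. (2026) and Rajaraman et al. (2026) compare intermediate and final-answer supervision for learning one target from a known class. We count tasks, and the dependence of our subtasks on the input is unrestricted.

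### 2.2 Learning Across Multiple Tasks

Meta-learning theory typically selects from a given collection of representations by empirical risk minimization (Baxter, 2000; Alon et al., 2024; Wang et al., 2025). Lifelong learners are known for shared linear or monomial features (Balcan et al., 2015; Cao et al., 2022) and for tasks close to weighted votes of earlier tasks (Pentina & Urner, 2016). Section 5 uses the protocol of Balcan et al., in which a task is trained on only when transfer fails. We know of no earlier efficient learner that improves the exponent $T$ for arbitrary bounded-state subtasks without CoT or task descriptions.

### 2.3 Tensor Completion and Refutation

For a fixed input, the answers of all tasks form a tensor indexed by $\theta$. The exponent $T/2$ is familiar from tensor completion and XOR refutation (Barak & Moitra, 2016; Abascal et al., 2021). Related bounds limit the stretch of local small-bias generators (Mossel et al., 2006). Completion and refutation algorithms use the indices of the observed entries, which our learner never sees.

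We use several known tools. The reweighted trace method is from Hsieh et al. (2023), and the pairing argument for odd orders is standard in refutation. Multiplying independent copies to reduce bias is also standard (compare Naor & Naor, 1993; Alon, 2009). Our fitting loop follows Trevisan et al. (2009), Hébert-Johnson et al. (2018) and Gopalan et al. (2023). Random rounding of residuals appears in agnostic boosting (Kalai & Kanade, 2009). The new ingredients are the library of residuals and the argument that turns failures of transfer into a nearly independent family of signs, whose size can then be bounded.

## 3 Theoretical Framework for Task Generalization Without CoT

### 3.1 Preliminaries and Notations

Inputs are drawn from an unknown distribution $P_x$ on a finite set $\mathcal X$. Our upper bounds do not depend on $|\mathcal X|$. The state set $\mathcal Y$ has size $w\ge2$, and $D\ge2$. For signs $\sigma_1,\dots,\sigma_m$ and $S\subseteq[m]$, write $\chi_S=\prod_{i\in S}\sigma_i$.

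### 3.2 AutoRegressive Compositional Structure With Hidden Steps

**Definition 3.1.** An *ARC class with $w$ states* is specified by a start state $y_0$ and arbitrary conditional distributions $P_{t,a}(\cdot\mid x,y)$ on $\mathcal Y$, for $t\in[T]$ and $a\in[D]$. The task $f_\theta$ generates
$$y_t\sim P_{t,\theta_t}(\cdot\mid x,y_{t-1}),\qquad t=1,\dots,T .$$
Given checkpoints $0=t_0<t_1<\dots<t_J=T$, it shows only the *trace* $z=(z_1,\dots,z_J)$, where $z_j=y_{t_j}$ and $z_0=y_0$. The steps between consecutive checkpoints form a *block*. The *stride* is $s=\max_j(t_j-t_{j-1})$. We write $\mathcal F=\{f_\theta:\theta\in[D]^T\}$.

Full CoT is the case $s=1$. No CoT is the case $J=1$, $s=T$.

Abedsoltan et al. allow a step to read all earlier tokens. Taking the prefix as the hidden state shows that each of their classes, with $q$ tokens and only the last token shown, fits Definition 3.1 with $w\le q^T$. So for fixed $T$ and $q$, our result without CoT covers every ARC class.

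### 3.3 Task Generalization

To allow misspecification, we call any conditional distribution $f$ of $z\in\mathcal Y^J$ given $x$ a *task*. A possibly randomized *predictor* $h$ outputs numbers $h_j(v\mid x,u)\in[0,1]$. Its next-token squared loss is
$$\mathcal L_f(h)=\mathbb E\sum_{j=1}^J\sum_{v\in\mathcal Y}\big(\mathbf 1[z_j=v]-h_j(v\mid x,z_{j-1})\big)^2 .$$
Let $M_\theta^j(v\mid x,u)$ be the probability that block $j$ of $f_\theta$ takes state $u$ to state $v$. We say that $h$ **solves** $f$ if
$$\mathcal L_f(h)\le \mathrm{opt}(f)+\varepsilon,\qquad \mathrm{opt}(f)=\min_{\theta\in[D]^T}\mathcal L_f(M_\theta).$$
Thus the learner competes with an oracle that knows all the subtasks and picks their best composition.

When $f=f_\theta$, the excess loss equals $\sum_j\mathbb E\|h_j-M^j_\theta\|_2^2$. In that case, project each $h_j$ onto the simplex and sample autoregressively. By stepwise coupling and Cauchy–Schwarz, the generated trace is within total variation $\frac12\sqrt{wJ\varepsilon}$ of the true one, on average over $x$.

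**Training Phase.** The learner receives demonstrations of $n$ tasks and can sample a trace of any of these tasks at any input. This models the limit of unlimited data per training task used by Abedsoltan et al. The learner is given neither the subtasks nor any $\theta$.

**Inference Phase.** The learner receives $\ell$ i.i.d. demonstrations $(x,z)$ of a new task and outputs a predictor. It may use the training tasks, but it has no further access to the new one.

### 3.4 Main Result: A Square-Root Law

For $\varepsilon,\delta\in(0,1)$ and a suitable absolute constant $C$, put
$$N=D^{\max(s,2)},\qquad n^\star=C\,\delta^{-3/2}\,(Jw^4/\varepsilon)^{10}\,N^{1/2+\delta}.$$

**Theorem 3.2 (Square-Root Task Generalization).** *For every $\beta\in(0,1)$ there is a learner, depending only on $w,J,\varepsilon,\delta,\beta$, with the following property. Let $\mathcal F$ be any ARC class with $w$ states and stride $s$, and let $\Pi$ be any distribution over tasks. Given $n\ge n^\star/\beta$ independent training tasks from $\Pi$, and*
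$$\ell=(Jw/\varepsilon)^{O(1/\delta)}\log(n/\beta)$$
*demonstrations of a new task $f\sim\Pi$, the learner solves $f$ with probability at least $1-2\beta$. Training and prediction use $(nJw/\varepsilon)^{O(1/\delta)}$ operations and calls to the training tasks.*

Without CoT, and with $w,\varepsilon,\delta,\beta$ fixed, this is $O(D^{(1/2+\delta)T})$ tasks and $O(T\log D)$ demonstrations, uniformly in $D$ and $T\ge2$.

The learner processes the training tasks in order. It fits each one until the residual is nearly uncorrelated with every product of $O(1/\delta)$ earlier stored signs. It then stores that residual, rounded to a random sign.

By construction, any few stored signs are nearly independent. On the other hand, if a task was left unsolved, its sign still correlates with some $M_\theta$. Lemma A.2 shows that only about $\sqrt N$ signs can have both properties. The hidden indices $\theta$ appear only in this counting argument. The algorithm and the proof are in Appendix A.

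**Remark 3.3.** Training tasks need not be learned exactly. Samplers with average total variation error $(\varepsilon/Jw)^{O(1/\delta)}$ suffice, however many tasks are stored (Appendix A.4).

### 3.5 Example: Sparse Parity and Arithmetic

Let $f_\theta(x)=\xi_x(\theta_1)\oplus\dots\oplus\xi_x(\theta_T)$, where $\xi_x\in\{0,1\}^D$ is an unknown feature vector of the input. If $\xi_x$ is uniform, distinct parities are uncorrelated. Retrieving or linearly combining training tasks then predicts nothing about a new one.

Products do help. Splitting $\theta=(a,c)$ into halves gives
$$f_{a,c}=f_{a,c'}\oplus f_{a',c'}\oplus f_{a',c}.$$
The hypergraph Moore bound guarantees short identities of this kind among slightly more than $D^{T/2}$ parities (Naor & Verstraëte, 2008; Hsieh et al., 2023).

These identities rely on cancellation. In the arithmetic task of Abedsoltan et al., multiplication by zero erases the state, so steps cannot be undone. Theorem 3.2 shows that the same exponent suffices regardless. For arithmetic on $d$ bits we have $D=2$, $T=d-1$ and $w=d+1$, which gives $\mathrm{poly}(d)\,2^{(1/2+\delta)d}$ training tasks without CoT.

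## 4 Lower Bounds: Parity Problem Case Study

Fix a predicate $g:\{0,1\}^s\to\{0,1\}$. A *$(g,\rho,m)$-instance* has a uniform secret $\xi\in\{0,1\}^D$ and $m$ independent uniform tuples $\theta^i$ of $s$ distinct indices. It reveals the tuples and the bits $g(\xi(\theta^i))\oplus e_i$, where the $e_i$ are independent Bernoulli$(\rho)$. The instance is *pseudorandom* if no randomized polynomial-time algorithm, given the tuples, distinguishes these bits from uniform bits with advantage above $1/3$ for all large $D$.

**Assumption 4.1 (Sparse noisy parity).** For all constants $s\ge3$, $\rho\in(0,\frac12)$ and $\delta>0$, the $(\mathrm{XOR}_s,\rho,D^{s/2-\delta})$-instance is pseudorandom.

Assumptions of this form originate with Feige (2002) and Alekhnovich (2003). Bangachev et al. (2024) review the evidence.

**Assumption 4.2 (Local pseudorandom generators, as in Daniely & Vardi, 2021).** For every $c>1$ there are $s$ and $g$ such that the $(g,0,D^c)$-instance is pseudorandom.

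In this section $T$ and the checkpoints are fixed and $D$ grows. A learner is *efficient* if it uses $\mathrm{poly}(D)$ demonstrations at inference and $\mathrm{poly}(D,|\mathcal X|)$ time.

A learner is *$\nu$-reliable* if it predicts the final answer of a fresh task at a fresh input with error probability at most $0.1$. This must hold for every class with $w$ states, every $P_x$, and every distribution $\Pi$ over deterministic tasks with $\mathbb E\,\mathrm{opt}(f)\le\nu$.

**Theorem 4.3.** *The following hold even if the learner is also told the indices $\theta$ underlying every task.*

*(a) Under Assumption 4.1, for $w=2$, $s\ge3$ and any $\nu,\delta>0$, no efficient $\nu$-reliable learner uses at most $D^{s/2-\delta}$ training tasks.*

*(b) Under Assumption 4.2, for every $c>1$ there is a stride $s$ such that, for $w=2^s$, no efficient $0$-reliable learner uses at most $D^c$ training tasks.*

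*(c) For every stride, no efficient $0$-reliable learner uses at most $D/2$ training tasks.*

**Corollary 4.4 (The Task Exponent).** *Fix $w\ge2$ and $0<\nu\le0.01$. Under Assumption 4.1, the infimum of the exponents $\alpha$ for which an efficient $\nu$-reliable learner can use $O(D^\alpha)$ training tasks is*
$$\max(1,s/2).$$

The proofs are in Appendix B. Deleting every other step of the CoT leaves the exponent unchanged. Each further hidden step per block multiplies the number of required tasks by about $\sqrt D$.

## 5 Task Generalization Beyond i.i.d. Sampling and Sequential Composition

### 5.1 Generalizing to All $D^T$ Tasks

Without identifiability, a small random training set cannot guarantee success on every task. Already with two states, all tasks but one can output zero while the remaining task computes an arbitrary Boolean function. Training on failures removes this obstacle.

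**Theorem 5.1.** *The fitting procedure behind Theorem 3.2 has the following properties.*

*(a) Let an adaptive adversary present $H\ge2$ tasks. Fit each from $(Jw/\varepsilon)^{O(1/\delta)}\log(H/\beta)$ demonstrations, and let any rule decide whether to add it to the training set. With probability at least $1-\beta$, at most $n^\star$ of the added tasks were unsolved. In particular, if a task is added exactly when it is unsolved, then all but $n^\star$ of the $H$ tasks are solved from their demonstrations.*

*(b) For every $\mathcal F$ there is a library built from at most $n^\star$ of its tasks with which each of the $D^T$ tasks is solved with probability at least $1-\beta$.*

For deterministic tasks in $\mathcal F$ we have $\mathrm{opt}=0$, so the learner can detect its own failures. It estimates its loss to within $\varepsilon/2$ from $O((Jw/\varepsilon)^2\log(H/\beta))$ extra demonstrations, and adds the task if the estimate exceeds $3\varepsilon/2$. With probability at least $1-2\beta$, it adds at most $n^\star$ tasks and has loss at most $2\varepsilon$ on all the others.

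### 5.2 Other Forms of Composition

The subtasks need not form a chain. They may form a tree or a circuit, or call one another repeatedly.

**Corollary 5.2.** *Suppose $T\ge2$ modules, the $t$-th of which knows only $x$ and $\theta_t$, run a deterministic protocol that writes at most $c\ge1$ bits on a hidden shared blackboard. Suppose $x$ and the blackboard determine the answer $f_\theta(x)\in\mathcal Y$. Then Theorems 3.2 and 5.1 hold for this family with $J=1$, $N=D^T$, and $w$ replaced by $2^cw$ in the bounds.*

## 6 Conclusions

We have measured the value of chain-of-thought in units of training tasks.

- **Composition helps even when it is hidden.** One efficient learner generalizes from about the square root of the number of tasks, whatever the bounded-state subtasks are.
- **The stride sets the exponent.** Under the sparse noisy parity assumption, efficient learners that tolerate misspecification need exponent exactly $\max(1,s/2)$.
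- **Task order does not affect the bound** when the learner trains on its failures.

Two questions remain open. For tasks lying exactly in $\mathcal F$, our lower bound shows that the exponent is unbounded, but not that it equals $s/2$. Also, our learner is an explicit algorithm with large constants, and we do not show that a Transformer trained by gradient descent attains its exponent.

## References

- Abascal, Guruswami, Kothari. Strongly refuting all semi-random Boolean CSPs. SODA 2021.
- Abedsoltan, Zhang, Wen, Lin, Zhang, Belkin. Task generalization with autoregressive compositional structure: Can learning from $D$ tasks generalize to $D^T$ tasks? ICML 2025.
- Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
- N. Alon. Perturbed identity matrices have high rank: Proof and applications. Combin. Probab. Comput., 2009.
- Y. Alon, Hanneke, Moran, Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.
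- Balcan, Blum, Vempala. Efficient representations for lifelong learning and autoencoding. COLT 2015.
- Bangachev, Bresler, Tiegel, Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.
- Barak, Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
- Baxter. A model of inductive bias learning. JAIR, 2000.
- Cao, Liu, Vempala. Provable lifelong learning of representations. AISTATS 2022.
- Daniely, Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
- Feige. Relations between average case complexity and approximation complexity. STOC 2002.
- Gopalan, Hu, Kim, Reingold, Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- Hanneke, Mehalel, Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
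- Hébert-Johnson, Kim, Reingold, Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
- Hsieh, Kothari, Mohanty. A simple and sharper proof of the hypergraph Moore bound. SODA 2023.
- Joshi, Vardi, Block, Goel, Li, Misiakiewicz, Srebro. A theory of learning with autoregressive chain of thought. COLT 2025.
- Kalai, Kanade. Potential-based agnostic boosting. NeurIPS 2009.
- Mossel, Shpilka, Trevisan. On $\varepsilon$-biased generators in NC$^0$. Random Structures & Algorithms, 2006.
- J. Naor, M. Naor. Small-bias probability spaces: Efficient constructions and applications. SIAM J. Comput., 1993.
- A. Naor, Verstraëte. Parity check matrices and product representations of squares. Combinatorica, 2008.
- Pentina, Urner. Lifelong learning with weighted majority votes. NeurIPS 2016.
- Rajaraman, Huang, Dudík, Schapire, Foster, Krishnamurthy. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026.
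- Redhardt, Akram, Schug. Scaling can lead to compositional generalization. NeurIPS 2025.
- Schug et al. Discovering modular solutions that generalize compositionally. ICLR 2024.
- Trevisan, Tulsiani, Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- Wang, Zhang, Vinayak. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.

## Appendix A. Proofs in Sections 3 and 5

### A.1 Nearly Independent Signs That Correlate With a Composition

**Lemma A.1.** *Consider a bipartite multigraph with $V$ vertices and $m\ge1$ colored edges, in which each vertex meets at most $\mu$ edges of each color. Give the edges random signs $\tau_e$. Suppose $|\mathbb E\,\tau_{e_1}\cdots\tau_{e_{2k}}|\le\zeta$ whenever some color occurs exactly once in the sequence $e_1,\dots,e_{2k}$. Define*
$$\mathrm{val}=\max_{\psi\in[-1,1]^V}\frac1m\sum_{e=uv}\tau_e\psi_u\psi_v .$$
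*Then*
$$\mathbb E\,\mathrm{val}\le2V^{1/2k}\Big(\sqrt{4k\mu V/m}+\zeta^{1/2k}\Big).$$

*Proof.* We use the reweighting of Hsieh et al. (2023). Let $A$ be the signed adjacency matrix. Let $\Gamma$ be diagonal with $\Gamma_{uu}=\deg(u)+2m/V$, and put $B=\Gamma^{-1/2}A\Gamma^{-1/2}$. For $\psi\in[-1,1]^V$,
$$\psi^\top A\psi\le\|B\|\operatorname{tr}\Gamma=4m\|B\|,$$
so $\mathrm{val}\le2\|B\|$.

We have $\|B\|^{2k}\le\operatorname{tr}\big((\Gamma^{-1}A)^{2k}\big)$. This trace is a sum over closed walks of length $2k$. Each walk contributes the product of its signs times its weight, where a step leaving $u$ has weight $1/\Gamma_{uu}$. The steps leaving any vertex have total weight at most one. Hence the walks in which some color occurs exactly once contribute at most $V\zeta$ in expectation.

Every other walk has at most $k$ distinct colors, so at least $k$ of its steps reuse an earlier color. Fix the starting vertex and the positions of $k$ such steps, which can be done in at most $V4^k$ ways. Given the preceding steps, each of these $k$ steps has at most $2k\mu$ choices, of total weight at most $2k\mu\cdot V/(2m)$. Therefore
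$$\mathbb E\|B\|^{2k}\le V(4k\mu V/m)^k+V\zeta .$$
The lemma follows from Jensen's inequality and subadditivity of the $2k$-th root. ∎

Let $\mathcal A,\mathcal B,\mathcal C$ be sets with $|\mathcal A|=|\mathcal C|=L\ge2$ and $|\mathcal B|=Q\le L$, and put $N=L^2Q$. A *product function* on $\mathcal A\times\mathcal B\times\mathcal C$ has the form $p(a)q(b)r(c)$, with each factor taking values in $[-1,1]$. Let $\mathcal M$ be the convex hull of the product functions. It contains zero and is closed under pointwise multiplication.

**Lemma A.2.** *Let $k\ge1$ be an integer and let $\Lambda\ge8$. Fix points $\theta^i=(a_i,b_i,c_i)$ for $i\in[n]$, with repetitions allowed. Let $\sigma\in\{\pm1\}^n$ and $M\in\mathcal M$ be jointly distributed, and suppose that*

1. *$|\mathbb E\chi_S|\le\Lambda^{-8k}$ whenever $1\le|S|\le4k$;*
2. *$\mathbb E[\sigma_iM(\theta^i)]\ge1/\Lambda$ for every $i$.*

*Then $n\le2^{15}k^{3/2}\Lambda^9N^{1/2+9/k}$.*

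The bias allowed in condition 1 does not shrink with $N$. This is why logarithmically many demonstrations will suffice.

*Proof.* **Step 1: Amplification.** Let $t=\lceil\ln N/(k\ln\Lambda)\rceil$ and $K=\Lambda^t$. Then $K\ge8$ and $N^{1/k}\le K\le\Lambda N^{1/k}$.

Replace $(\sigma,M)$ by the pointwise product of $t$ independent copies. We still have $M\in\mathcal M$, and each expectation in the hypotheses is raised to the power $t$. So from now on
$$|\mathbb E\chi_S|\le K^{-8k}\quad(1\le|S|\le4k),\qquad \mathbb E[\sigma_iM(\theta^i)]\ge1/K .$$

Consider any graph satisfying the hypotheses of Lemma A.1 with $\zeta=K^{-8k}$ and $V\le2N$. Since $V^{1/2k}\le\sqrt{2K}\le K$,
$$\mathbb E\,\mathrm{val}\le4K\sqrt{k\mu V/m}+2K^{-3}.$$
Put $\Delta=256kK^6$. Because $2K^{-3}\le1/(4K^2)$, we obtain
$$\mathbb E\,\mathrm{val}\ge\frac1{2K^2}\quad\Longrightarrow\quad m\le\mu\Delta V.\tag{1}$$

**Step 2: Heavy pairs.** Call $(a,b)$ *heavy* if it equals $(a_i,b_i)$ for more than $2\Delta$ indices $i$. Suppose $n_1\ge1$ indices have a heavy pair.

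Form a graph with the heavy pairs on one side and $\mathcal C$ on the other. For each of these $n_1$ indices, join $(a_i,b_i)$ to $c_i$ by an edge with sign $\sigma_i$ and a color of its own. Then $\mu=1$, $V\le2N$ and $V\le n_1/(2\Delta)+L$. If a color occurs exactly once among $2k$ edges, the product of their signs is $\chi_S$ with $1\le|S|\le2k$. So the hypotheses of Lemma A.1 hold.

A product function factors as $[p(a)q(b)]\cdot r(c)$ across this graph. By convexity, $\mathrm{val}$ is at least the average of $\sigma_iM(\theta^i)$ over the edges. Hence $\mathbb E\,\mathrm{val}\ge1/K$, and (1) gives $n_1\le n_1/2+\Delta L$, that is, $n_1\le2\Delta L$.

By symmetry, at most $2\Delta L$ indices have a heavy pair $(b_i,c_i)$.

**Step 3: The remaining indices.** Let $I$ be the set of indices with neither pair heavy, and put $n_0=|I|$. We claim that
$$n_0\le4\Delta^{3/2}\sqrt N .$$
If $n_0<2QK^2$, this follows from $Q\le\sqrt N$. So assume $n_0\ge2QK^2$.

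Form a graph with sides $\mathcal A^2$ and $\mathcal C^2$. For each ordered pair $i\ne j$ in $I$ with $b_i=b_j$, join $(a_i,a_j)$ to $(c_i,c_j)$ by an edge with color $b_i$ and sign $\sigma_i\sigma_j$. Here $V=2L^2\le2N$, and we may take $\mu=4\Delta^2$.

If a color occurs exactly once among $2k$ edges, the two indices of that edge occur in none of the other edges. The product of the signs is then $\chi_S$ with $2\le|S|\le4k$. So the hypotheses of Lemma A.1 hold again.

Let $d_b$ be the number of $i\in I$ with $b_i=b$, and put $m'=\sum_bd_b^2\ge n_0^2/Q$. The number of edges is $m=m'-n_0\ge n_0^2/(2Q)$. Define
$$Z(M)=\frac1{m'}\sum_{i\in I}d_{b_i}\,\sigma_iM(\theta^i).$$
The weights $d_{b_i}/m'$ sum to one, so $\mathbb EZ(M)\ge1/K$.

For a product function $pqr$, put $S_b=\sum_{i\in I:\,b_i=b}\sigma_ip(a_i)r(c_i)$. By Cauchy–Schwarz,
$$Z(pqr)^2=\Big(\frac1{m'}\sum_bd_b\,q(b)\,S_b\Big)^2\le\frac1{m'}\sum_bS_b^2\le\frac{n_0+m\cdot\mathrm{val}}{m'}\le\frac Q{n_0}+\mathrm{val}.$$
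For the middle inequality, expand the squares. The diagonal terms total at most $n_0$. The other terms form the signed edge sum for the vertex values $p(a)p(a')$ and $r(c)r(c')$.

By convexity, the same bound holds for $Z(M)^2$. Taking expectations gives
$$\mathbb E\,\mathrm{val}\ge K^{-2}-Q/n_0\ge1/(2K^2).$$
Now (1) yields $n_0^2/(2Q)\le8\Delta^3L^2$, which proves the claim.

Combining Steps 2 and 3,
$$n\le4\Delta L+4\Delta^{3/2}\sqrt N\le8\Delta^{3/2}\sqrt N=2^{15}k^{3/2}K^9\sqrt N .$$
Substituting $K\le\Lambda N^{1/k}$ completes the proof. ∎

### A.2 The Learner

Let $k=\lceil9/\delta\rceil$, and let $\Lambda$ be the least power of two that is at least $4Jw^4/\varepsilon$. Put $\eta=\Lambda^{-8k}$ and $\lambda=\eta/2$.

A *channel* is a triple $\kappa=(j,u,v)\in[J]\times\mathcal Y^2$. For a trace $z$, define
$$W^\kappa=\mathbf 1[z_{j-1}=u],\qquad G^\kappa=\mathbf 1[z_j=v].$$
Write $h^\kappa=h_j(v\mid x,u)$ and $M^\kappa_\theta=M^j_\theta(v\mid x,u)$. Then
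$$\mathcal L_f(h)=\sum_\kappa\mathbb E\big[W^\kappa(G^\kappa-h^\kappa)^2\big].$$
The *residual* of $h$ is $R^\kappa=W^\kappa(G^\kappa-h^\kappa)\in[-1,1]$.

A *library* is a list $(f_1,h_1),\dots,(f_m,h_m)$ of tasks and predictors, in which $h_i^\kappa$ is a function of $i-1$ signs.

**Algorithm 1 (Evaluating the library at $x$).** For $i=1,\dots,m$:

1. Draw a fresh trace from $f_i(\cdot\mid x)$.
2. For each channel, compute $h_i^\kappa(\sigma^\kappa_1,\dots,\sigma^\kappa_{i-1})$ and its residual $R_i^\kappa$ on this trace.
3. Using fresh randomness, draw $\sigma_i^\kappa\in\{\pm1\}$ with mean $R_i^\kappa$.

**Algorithm 2 (Fitting a task $f$ with a library of size $m$).** Treat each channel separately, and omit its superscript. Start from $h=0$, and repeat the following at most $4/\eta^2+1$ times:

1. Take a fresh batch of demonstrations of $f$. Run Algorithm 1 independently at each of their inputs.
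2. Estimate $\mathbb E[R\phi]$ by its batch average for each test
$$\phi\in\{\pm\chi_S:S\subseteq[m],\ |S|<4k\}\ \cup\ \{-\mathbf 1[h\ge\tau]:\tau=\lambda,2\lambda,\dots,1\}.$$
3. If every estimate is at most $3\eta/4$, stop. Otherwise choose a test $\phi$ with a larger estimate, and replace $h$ by $h+\lambda\phi$ clipped to $[0,1]$.

To predict at $x$, run Algorithm 1 and apply $h$ to the resulting signs. To *train on* $f$, fit it and append $(f,h)$ to the library.

All values of $h$ and $R$ are multiples of $\lambda$, so they have $O(\log(1/\eta))$ bits. Each predictor is stored as its list of $O(\eta^{-2})$ updates.

Call a fit *accurate* if, in every channel,
$$|\mathbb E[R\chi_S]|\le\eta\ \text{ for all }S\subseteq[m]\text{ with }|S|<4k,\qquad\text{and}\qquad\mathbb E[Rh]\ge-\eta.\tag{2}$$
In these expectations the library and $h$ are fixed. The randomness consists of a fresh input, its trace under $f$, and Algorithm 1.

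**Lemma A.3.** *For any task and any library of size $m$, Algorithm 2 is accurate with probability at least $1-\beta$, using $\Lambda^{O(k)}\log((m+2)/\beta)$ demonstrations.*

*Proof.* In each round and channel there are at most $2(m+1)^{4k}+2/\eta$ tests, and they are determined before the batch is drawn. Take batches of size
$$O\Big(\eta^{-2}\big[k\log(m+2)+\log(Jw/(\eta\beta))\big]\Big).$$
By Hoeffding's inequality and a union bound, all estimates are then within $\eta/4$ of their means with probability at least $1-\beta$.

On this event, every update has $\mathbb E[R\phi]\ge\eta/2$. Clipping cannot increase the loss, so an update lowers $\mathbb E[W(G-h)^2]$ by at least
$$2\lambda\,\mathbb E[R\phi]-\lambda^2\ge\eta^2/4 .$$
This loss lies in $[0,1]$. Hence there are at most $4/\eta^2$ updates, and the stopping condition is reached.

At that point $\mathbb E[R\phi]\le\eta$ for every test. The tests $\pm\chi_S$ give the first part of (2). The second part follows because $h$ is the average of the $1/\lambda$ functions $\mathbf 1[h\ge\tau]$. ∎

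### A.3 Counting Failures

**Lemma A.4.** *In any library, at most $n^\star$ entries $(f_i,h_i)$ have both of the following properties: the fit is accurate with respect to the preceding entries, and $h_i$ does not solve $f_i$.*

*Proof.* Consider such an entry, and let $\theta^i$ attain $\mathrm{opt}(f_i)$. The inequality
$$(G-h)^2-(G-M)^2\le2(G-h)(M-h)$$
gives
$$\varepsilon<\mathcal L_{f_i}(h_i)-\mathcal L_{f_i}(M_{\theta^i})\le2\sum_\kappa\mathbb E\big[R_i^\kappa(M^\kappa_{\theta^i}-h_i^\kappa)\big].$$
Some term of the sum therefore exceeds $\varepsilon/(2Jw^2)$. Assign the entry to one such channel $\kappa$. Since $\sigma_i^\kappa$ has conditional mean $R_i^\kappa$, the second part of (2) gives
$$\mathbb E[\sigma_i^\kappa M^\kappa_{\theta^i}]=\mathbb E[R_i^\kappa M^\kappa_{\theta^i}]\ge\frac\varepsilon{2Jw^2}-\eta\ge\frac\varepsilon{4Jw^2}\ge\frac{w^2}\Lambda.\tag{3}$$

Fix $\kappa=(j,u,v)$. We apply Lemma A.2 to the entries assigned to it.

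Pad block $j$ with identity steps so that it has $s'=\max(s,2)$ steps, and give the added indices arbitrary values. Let $a$ consist of the first $\lfloor s'/2\rfloor$ indices of the block and $c$ of the last $\lfloor s'/2\rfloor$. Let $b$ be the middle index if $s'$ is odd, and a fixed symbol otherwise. Then $L=D^{\lfloor s'/2\rfloor}$, $Q\in\{1,D\}$, $Q\le L$ and $L^2Q=N$.

Let $U_a$, $U'_b$ and $U''_c$ be the transition kernels of the three parts, with $U'_b$ the identity if $s'$ is even. Then
$$M^j_\theta(v\mid x,u)=\sum_{y,y'\in\mathcal Y}U_a(y\mid x,u)\,U'_b(y'\mid x,y)\,U''_c(v\mid x,y').\tag{4}$$
For each $x$, this is a sum of $w^2$ product functions. So $M^\kappa/w^2$ is a random element of $\mathcal M$, and (3) is condition 2 of Lemma A.2.

For condition 1, take a nonempty set $S$ of at most $4k$ assigned entries, and let $i$ be the latest of them. The signs indexed by $S\setminus\{i\}$ were in the library when $f_i$ was fitted. By (2),
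$$|\mathbb E\chi_S|=\big|\mathbb E[R_i^\kappa\,\chi_{S\setminus\{i\}}]\big|\le\eta .$$

Lemma A.2 now bounds the number of entries assigned to each channel. Summing over channels, and using $k\le10/\delta$ and $\Lambda\le8Jw^4/\varepsilon$, the total is at most
$$Jw^2\cdot2^{15}k^{3/2}\Lambda^9N^{1/2+9/k}\le n^\star.\qquad∎$$

### A.4 Proofs of the Upper Bounds

*Proof of Theorem 3.2.* The learner draws $m$ uniformly from $\{0,\dots,n-1\}$, trains on the first $m$ tasks, and fits the test task with the resulting library.

For the analysis, imagine training on all $n$ tasks in order. By Lemma A.3, the expected number of inaccurate fits is at most $\beta n$. By Lemma A.4, at most $n^\star$ accurate fits fail to solve their task.

Given the first $m$ entries, the test task and its fit have the same distribution as entry $m+1$. The failure probability is therefore at most $(\beta n+n^\star)/n\le2\beta$.

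The demonstration bound follows from Lemma A.3. Algorithm 1 makes at most $n$ task calls and $n\Lambda^{O(k)}$ other operations, and each round of Algorithm 2 has $(n\Lambda)^{O(k)}$ tests. Since $1/\beta\le n$, the time bound follows. ∎

*Proof of Theorem 5.1.* For (a), run each fit with failure probability $\beta/H$. Lemma A.3 applies conditionally on the history, so all fits are accurate with probability at least $1-\beta$. Now apply Lemma A.4 to the final library.

For (b), start from the empty library. Suppose some $f\in\mathcal F$ is unsolved with probability greater than $\beta$. By Lemma A.3, some outcome $h$ of Algorithm 2 is accurate and does not solve $f$. Append $(f,h)$ and repeat. By Lemma A.4, this process stops after at most $n^\star$ additions. ∎

*Proof of Corollary 5.2.* Fix $x$. The set of $\theta$ producing a given blackboard transcript is a Cartesian product over the $T$ modules, so its indicator is a product function. There are at most $2^c$ transcripts. Hence $\mathbf 1[f_\theta(x)=v]$ is a sum of at most $2^c$ product functions.

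Use this in place of (4), which was the only use of the sequential structure, and take $\Lambda$ to be the least power of two that is at least $4\cdot2^cw^2/\varepsilon$. ∎

*Proof of Remark 3.3.* Run Algorithm 2 on true demonstrations with $\eta/4$ in place of $\eta$. Store a sampler whose total variation distance from the task, averaged over $x$, is at most $\eta/4$.

With the earlier library fixed, this substitution changes $\mathbb E[R\chi_S]$ and $\mathbb E[RM_\theta]$ by at most $\eta/2$. So (3) and the bound $|\mathbb E\chi_S|\le\eta$ both remain valid, and the proof of Lemma A.4 is unchanged. ∎

## Appendix B. Proofs in Section 4

*Proof of Theorem 4.3.* We use the usual reduction from distinguishing to prediction, as in Daniely & Vardi (2021), with an independent secret at each input.

**The class.** Suppose the learner uses $n$ training tasks and at most $\ell=\mathrm{poly}(D)$ demonstrations, where $\ell\ge1$. Let $P_x$ be uniform on $\mathcal X=[D\ell]$, and draw independent uniform secrets $\xi_x\in\{0,1\}^D$.

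Choose a block of length $s$, and make all subtasks outside it the identity. Inside the block, subtask $a$ reads $\xi_x(a)$, and the block outputs $g$ applied to the $s$ bits read. This takes at most $2^s$ states. It takes two states when $g$ is XOR or returns its first argument.

To draw a task from $\Pi$, choose a uniform tuple $\theta$ of $s$ distinct indices and independent bits $e_x\sim\mathrm{Bernoulli}(\rho)$. On input $x$, the trace shows $y_0$ before the block and $g(\xi_x(\theta))\oplus e_x$ after it. Each such task is deterministic. The predictor $M_\theta$ has loss $2e_x$ at $x$, so $\mathbb E\,\mathrm{opt}(f)\le2\rho$.

**The reduction.** We are given a $(g,\rho,n+1)$-instance or its uniform counterpart. Use its first $n$ tuples for the training tasks and its last tuple for the test task.

Choose $x^\star\in\mathcal X$ uniformly, and use the challenge bits as the answers at $x^\star$. At every other input, generate a secret and noise bits independently. All $n+1$ task tables can be built in polynomial time.

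Draw the test demonstrations. If one of them has input $x^\star$, reject. This happens with probability at most $1/D$. Otherwise run the learner, and accept if its prediction at $x^\star$ equals the last challenge bit.

For a true instance, the simulation has exactly the distribution of the learning problem, with $x^\star$ a fresh uniform input. A $2\rho$-reliable learner therefore makes us accept with probability at least $0.9-1/D$.

For uniform challenge bits, the last bit is independent of the learner's view, so we accept with probability at most $1/2$. The advantage exceeds $1/3$ for large $D$. The reduction knows all the tuples and may reveal them to the learner.

For (a), take $g=\mathrm{XOR}_s$ and $\rho=\min(\nu/2,1/4)$. We may assume $\delta<1$. Then $n+1\le D^{s/2-\delta/2}$ for large $D$, which contradicts Assumption 4.1.

For (b), take $\rho=0$ and the predicate that Assumption 4.2 provides for the exponent $c+1$.

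For (c), take $\rho=0$ and let $g$ return its first argument. If $n\le D/2$, then with probability at least $1/2$ the first index of the test task is not the first index of any training task. Independently, the query input is absent from the demonstrations with probability at least $1-1/D\ge1/2$. When both events occur, the answer is a uniform bit independent of the learner's view. The error, averaged over the secrets, is therefore at least $1/8>0.1$. So some fixed class violates reliability. ∎

*Proof of Corollary 4.4.* The lower bound is given by Theorem 4.3(a) and (c).

For the upper bound, apply Theorem 3.2 with $\varepsilon=\beta=0.01$ and arbitrarily small $\delta$, and decode greedily. If the final answer is wrong, consider the first wrong checkpoint. There the preceding state is correct, and some wrong state $v'$ scores at least as high as the correct state $v$. The squared loss at that checkpoint is at least
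$$(1-h(v))^2+h(v')^2\ge\tfrac12 .$$
So the error on a task $f$ is at most $2\mathcal L_f(h)$. Averaging over tasks, the error is at most $2\beta+2(\nu+\varepsilon)\le0.06$. The learner is thus efficient and $\nu$-reliable with $O\big(D^{(1/2+\delta)\max(s,2)}\big)$ training tasks. ∎
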